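# Bit Flips in Boolean Factorization: Minimum Distance, Rank and Optimal Constructions

Claude

*Autonomous unpublished manuscript*

**Abstract.** A single bit flip can destroy the uniqueness of a Boolean matrix factorization. We ask how many flips the factors themselves can survive. The answer is governed by the Hamming distance from $W\land H$ to the nearest product of a different pair of factors of the same size. For $N\times M$ matrices of any rank $R<\min(N,M)$, we show that the largest possible distance has order $\min\{N,M,\sqrt{NM/R}\}$. At full rank it equals one. For $n\times n$ matrices with $1\ll R\ll n$, we determine it asymptotically as $n/(2\sqrt R)$. The optimum is attained by factors built from the stars of a complete bipartite graph, and independent random factors fall short of it.

## 1 Introduction

A Boolean factorization $X=W\land H$ covers the ones of a binary matrix by $R$ rectangles, each representing a latent feature. The features can be interpreted only if the data determine them, so there has been considerable work on uniqueness. Miron et al. [9] study it one rectangle at a time. DeSantis, Skau, Truong and Alexandrov [2] show that a matrix of Boolean rank $R$ factors uniquely when it has free rank $R$, that is, when it contains an $R\times R$ permutation submatrix. Recently, Lin and Xu [6] characterized identifiability of Boolean factor models without assumptions of this kind.

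DeSantis et al. also show by example that one flipped entry can destroy uniqueness. Yet their algorithm flips entries on purpose, and it recovers the planted features in their experiments. The effect of noise has been studied empirically [1] and under random models [11, 12]. Worst-case errors are classical in the theory of superimposed codes [3], where one factor is known to the decoder. We know of no answer to the worst-case question when both factors are unknown: *how many arbitrary bit flips can a Boolean factorization of rank $R$ tolerate?*

In Section 2 we define the distance of a factorization, which is twice this number up to rounding. We write $D(N,M,R)$ for its largest possible value. Section 3 gives upper bounds and examples, and Section 4 gives matching constructions. Theorem 2 states that, with absolute implied constants,
$$D(N,M,R)=\Theta\Big(\min\big\{N,\ M,\ \sqrt{NM/R}\big\}\Big)\qquad\text{for all }R<\min(N,M).$$
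Thus an $n\times n$ matrix of rank $n-1$ can still tolerate order $\sqrt n$ flips, while one of rank $n$ tolerates none. For square matrices, Theorems 1 and 3 give
$$\frac{n}{\lceil 2\sqrt R\,\rceil}-O(\sqrt n)\ \le\ D(n,n,R)\ \le\ \frac{n}{2\sqrt{R-1}}\qquad(2\le R<n).$$
Hence the best factorizations tolerate $(1+o(1))\,n/(4\sqrt R)$ flips when $R\to\infty$ and $R=o(n)$.

## 2 Definitions

Let $\mathcal B=\{0,1\}$ with the operations $(\lor,\land)$. Let $W\in\mathcal B^{N,R}$, $H\in\mathcal B^{R,M}$ and $X=W\land H$. We use the following terms.

- The *features* are the indices $r=1,\dots,R$. We write $W_r$ for the support of column $r$ of $W$, and $H_r$ for the support of row $r$ of $H$. The ones of $X$ are the union of the rectangles $W_r\times H_r$.
- Row $i$ *uses* $r$ if $i\in W_r$, and column $j$ uses $r$ if $j\in H_r$. A *line* is a row or a column. It is *pure* if it uses exactly one feature.
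- An entry is *private* to $r$ if it lies in $W_r\times H_r$ and in none of the other rectangles.

**Definition 1.** Two pairs of factors are *equivalent* if they differ by a permutation of the features. A *rival* of $(W,H)$ is an inequivalent pair $(W',H')$ of the same dimensions. Its *errors* are the positions where $W'\land H'$ differs from $X$. The *distance* $d(W,H)$ is the least number of errors of a rival, and $D(N,M,R)$ is the maximum of $d(W,H)$ over all pairs of the given dimensions.

We have $d(W,H)\ge1$ exactly when $X$ has Boolean rank $R$ and a unique rank factorization. (A shorter factorization could be padded with empty rectangles in inequivalent ways.) As for any code, $2t<d(W,H)$ holds exactly when $(W,H)$ is, up to equivalence, the only best $R$-feature approximation of every matrix within $t$ flips of $X$.

## 3 Upper bounds on the distance

Both of our upper bounds use only rivals that differ from $(W,H)$ in one bit.

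**Lemma 1.** *Let $d=d(W,H)\ge1$. The following statements and their transposes hold for every feature $r$.*

1. *Each row $i\in W_r$ has at least $d$ entries private to $r$.*
2. *Each row $i\notin W_r$ has at least $d$ zeros in the columns $H_r$.*
3. *$|H_r|\ge d$, and $|H_r\setminus H_s|\ge d$ for all $s\ne r$.*

*Proof.* Flipping $W_{i,r}$ changes the number of ones in $W$, so it produces a rival. Its errors are the entries described in (1) or (2). Either case gives $|H_r|\ge d$, and by symmetry every $W_s$ is nonempty. If $i\in W_s$ with $s\neq r$, these errors lie outside the columns $H_s$. ∎

**Corollary 1.** *$D(N,M,R)\le\min\{N,M,\sqrt{NM/R}\}$.*

*Proof.* Every rectangle has at least $d$ rows, $d$ columns and $d^2$ private entries. ∎

### 3.1 Square matrices

Corollary 1 counts only private entries. Counting the zeros as well gains a factor of two.

**Theorem 1.** *If $R\ge2$, then $D(n,n,R)\le n/(2\sqrt{R-1})$.*

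*Proof.* Let $d=d(W,H)\ge1$ and $\kappa=n/d$. The sets $H_1\setminus H_2$ and $H_2\setminus H_1$ are disjoint, so $\kappa\ge2$. Let $a_i$ and $b_j$ be the numbers of features used by row $i$ and column $j$. Let $\bar a_r$ and $\bar b_r$ be their averages over $W_r$ and $H_r$.

Fix $r$, and consider the submatrix with rows outside $W_r$ and columns in $H_r$. By Lemma 1, each of its rows has at least $d$ zeros. Its column $j$ has at least $d(b_j-1)$ ones, namely the entries private to the other features used by $j$. Therefore
$$d\,|H_r|\,(\bar b_r-1)\le (n-|W_r|)(|H_r|-d).$$
Put $s=d/|H_r|$, $t=d/|W_r|$ and $\sigma=s+t-1$, so that $s,t\in(0,1]$. This inequality and its transpose become
$$t\,\bar b_r\le\kappa t(1-s)+\sigma,\qquad s\,\bar a_r\le\kappa s(1-t)+\sigma .$$
Multiplying them and writing $p=st$ gives
$$st\,\bar a_r\bar b_r\le\kappa^2p(p-\sigma)+\kappa\sigma(1+\sigma-2p)+\sigma^2 .$$
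Here $p\ge\max(0,\sigma)$, since $p-\sigma=(1-s)(1-t)$. On this range, the derivative of the right side in $p$ is
$$\kappa^2(2p-\sigma)-2\kappa\sigma\ge\kappa(\kappa-2)|\sigma|\ge0.$$
We may therefore replace both $s$ and $t$ on the right by $u=(s+t)/2$, which turns it into $(\kappa u(1-u)+2u-1)^2$. The expression being squared lies between $-1$ and $\kappa/4+1/\kappa$, and the latter is at least $1$. Hence
$$\sqrt{st\,\bar a_r\bar b_r}\le \kappa/4+1/\kappa. \tag{1}$$

By convexity, $\sum_r|H_r|/\bar b_r\le\sum_r\sum_{j\in H_r}1/b_j\le n$. Likewise $\sum_r|W_r|/\bar a_r\le n$. The Cauchy–Schwarz inequality and (1) now give
$$n\ge\sum_r\sqrt{\frac{|W_r||H_r|}{\bar a_r\bar b_r}}\ge\frac{Rd}{\kappa/4+1/\kappa}.$$
Thus $R\le\kappa^2/4+1$, as required. ∎

### 3.2 Distance examples

The first two examples show that the obvious candidates do not reach the bound. The third shows that the decay with $R$ comes from the Boolean arithmetic.

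**Example 1.** An $n\times n$ block diagonal matrix with $R$ equal all-ones blocks has distance at most $n/R$, by Lemma 1(3).

**Example 2.** Let $N=M=n$, and let the entries of $W$ and $H$ be independent Bernoulli($p$) variables. Flipping $W_{1,1}$ makes $np(1-p^2)^{R-1}$ errors in expectation, which bounds the expected distance. For fixed $p$ this decays exponentially in $R$. Its maximum, at $p^2=1/(2R-1)$, is $(1+o(1))\,n/\sqrt{2eR}$. This is about $86\%$ of the bound in Theorem 1.

**Example 3.** Define the distance over $\mathbb Z_2$ in the same way, with equivalence up to invertible matrices. Let the columns of $W$ and the rows of $H$ be bases of linear codes of minimum distance at least $\Delta$. Rank factorizations over a field are unique, so a rival has product $X+E$ with $E\neq0$. If $E$ has fewer than $\Delta$ ones, its row and column spaces meet those of $X$ trivially. By the standard criterion for additivity of rank, $X+E$ then has rank $R+\operatorname{rk}E>R$, which is impossible. So the distance is at least $\Delta$. The Gilbert–Varshamov bound [7] allows $\Delta=(1/2-o(1))n$ for every $R=o(n)$.

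## 4 Factorizations of large distance

A lower bound must exclude all rivals, including those unrelated to $(W,H)$. We first record some operations on factorizations. We then give one construction from which both lower bounds follow.

### 4.1 Changing the dimensions

**Lemma 2.** *The distance does not decrease if we delete a feature (when $R\ge2$), append a copy of a line, or append a pure line.*

*Proof.* Assume $d=d(W,H)\ge1$. Restoring the deleted rectangle to a rival of the smaller pair gives a rival of $(W,H)$, and it creates no new errors.

Now append a row. A rival with fewer than $d$ errors agrees with $(W,H)$ on the old lines, after a permutation. It therefore changes only the new row. If this row is a copy, make the same change to the original row of $W$. The sets $H_r$ are distinct, so this gives a rival of $(W,H)$ with fewer than $d$ errors, a contradiction.

If the row is pure with feature $r$, the rival gives it either no feature or some feature $s\ne r$. This causes at least $|H_r|\ge d$ or $|H_s\setminus H_r|\ge d$ errors. Columns are treated in the same way. ∎

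**Lemma 3.** *Suppose that $d(W,H)\ge d_1>0$, and that every change of $H$ alone causes at least $d_2$ errors. Stack $g$ copies of $W$, and place $h$ copies of $H$ side by side. The resulting pair has distance at least $\min\{hd_1/2,\ gd_2\}$.*

*Proof.* Split a rival into $W^1,\dots,W^g$ and $H^1,\dots,H^h$. Call $(u,v)$ good if $(W^u,H^v)$ is equivalent to $(W,H)$. By Lemma 1(3), either of $W^u$ and $H^v$ then determines the permutation.

If some $u$ is good with at most half of the $v$, there are at least $hd_1/2$ errors. Otherwise any two values of $u$ are good with a common $v$, so after one permutation $W^u=W$ for all $u$. Then $H^v\ne H$ for some $v$, which causes at least $gd_2$ errors. ∎

### 4.2 A cyclic construction

We need dense sets of integers that contain no large sumsets. This is a familiar property of random sets (see, e.g., [10]). The form we use is proved in the Appendix.

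**Lemma 4.** *There is an integer $k_0\ge100$ such that, for every $k\ge k_0$, some $A\subset\{0,\dots,k-1\}$ has the following properties.*

1. *$|A|\ge k/9$.*
2. *$A$ contains at least $k/200$ disjoint pairs of consecutive integers.*
3. *If $P,Q\subset\mathbb Z$ satisfy $|P|,|Q|\ge2$ and $P+Q\subset A$, then $|P||Q|\le|A|/2$.*

Let $T$ and $\beta$ be integers with $k_0\le\beta\le\sqrt T/8$. By Bertrand's postulate, the interval $(T/(8\beta),\,T/(2\beta)]$ contains two primes. Both exceed $\sqrt T$, so one of them, say $\lambda$, does not divide $T$. Put $\alpha=\lfloor\lambda/2\rfloor$, so that $\alpha\ge T/(24\beta)\ge\beta$. Since $2\alpha\le\lambda$ and $2\lambda\beta\le T$, we have for integers $x,y$
$$|x|<2\alpha,\quad |y|<2\beta,\quad x+\lambda y\equiv0 \pmod T\quad\Longrightarrow\quad x=y=0. \tag{2}$$

Take $A$ and $B$ from Lemma 4 with $k=\alpha$ and $k=\beta$ respectively. Put $a=|A|$, $b=|B|$ and $m=\min(a,b)\ge\beta/9$.

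**Definition 2.** The *cyclic factorization* has rows, columns and features indexed by $\mathbb Z_T$, with $W_r=r+A$ and $H_r=r-\lambda B$.

Thus $X_{i,j}=1$ exactly when $i-j=x+\lambda y$ for some $(x,y)\in A\times B$, and this pair is unique by (2). The ones of $X$ are partitioned in four ways into $T$ sets of size $ab$, which we call *tiles*:

- the sets of ones in each row;
- the sets of ones in each column;
- the *planted blocks* $(r+A)\times(r-\lambda B)$;
- the *mirror blocks* $(s+\lambda B)\times(s-A)$.

The entry $(i,j)$ above lies in planted block $i-x$ and mirror block $j+x$. Two distinct blocks share at most one entry, because $r-s=\lambda y-x$ determines $(x,y)$.

The cyclic factorization itself therefore has distance zero. We show that deleting one feature makes the distance large. The argument is a stability version of the classical rectangle size bound [5]. Ranks of other circulant families are studied in [4].

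**Lemma 5.** *Every all-ones rectangle of area greater than $ab/2$ lies in a tile. Moreover, if $P^*\times Q^*$ is a block and $j\notin Q^*$, then column $j$ has ones on at most half of $P^*$. The same holds for rows.*

*Proof.* Let $P\times Q$ be such a rectangle, and let $v(i,j)\in A\times B$ represent $i-j$. By (2),
$$v(i,j)+v(i',j')=v(i,j')+v(i',j)$$
throughout $P\times Q$. So $v(i,j)=\phi(i)+\psi(j)$ for injective maps $\phi,\psi$ into $\mathbb Z^2$. Let $P_1,P_2$ and $Q_1,Q_2$ be the coordinate projections of $\phi(P)$ and $\psi(Q)$. Then
$$P_1+Q_1\subset A,\qquad P_2+Q_2\subset B,\qquad ab/2<|P_1||Q_1|\cdot|P_2||Q_2|.$$
By Lemma 4(3), the two products on the right are at most $a$ and $b$, and each must involve a singleton. There are four cases.

- If $P_1$ and $P_2$ are singletons, the rectangle has one row.
- If $Q_1$ and $Q_2$ are, it has one column.
- If $Q_1$ and $P_2$ are, then $v(i,j)=(x(i),y(j))$. So $i-x(i)=j+\lambda y(j)$ is constant, and the rectangle lies in a planted block.
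- If $P_1$ and $Q_2$ are, then $i-\lambda y(i)=j+x(j)$ is constant, and the rectangle lies in a mirror block.

Now suppose that column $j\notin Q^*$ has ones on a set $P'\subset P^*$ with $|P'|>|P^*|/2$. Then $P'\times(Q^*\cup\{j\})$ lies in a tile. This tile must be a second block sharing more than one entry with the first, which is impossible. ∎

**Lemma 6.** *Let $z<\beta/400$. A rectangle with at most $z$ zeros and more than $3ab/4$ ones has one row, has one column, or lies in a block.*

*Proof.* Note that $z<m/40$. Let the rectangle be $P\times Q$. By the symmetry of Lemma 5 we may assume $|Q|\ge|P|$, so $|Q|>m/2$. Deleting the columns that contain zeros removes less than a twentieth of $Q$. What remains is an all-ones rectangle with several columns and area greater than $2ab/3$.

By Lemma 5, either $|P|=1$ or the remainder lies in a block $P^*\times Q^*$. In the latter case $|P|>2|P^*|/3$. Every column of $Q$ then has at least $|P|-z>|P^*|/2$ ones on $P^*$, so $Q\subset Q^*$. ∎

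**Proposition 1.** *Delete any nonempty proper subset of the features of the cyclic factorization. The remaining pair has distance at least $\beta/400$. Every change of its second factor alone causes at least $\alpha/18$ errors.*

*Proof.* Suppose that a rival has fewer than $\beta/400$ errors. Restoring the deleted features gives a rival of the cyclic factorization that has $z<\beta/400$ errors and includes a planted block.

Each of its $T$ rectangles contains at most $z$ zeros of $X$, and hence at most $ab$ ones by Lemma 6. Together they cover at least $Tab-z$ ones, so each contains at least $ab-z$ ones. Lemma 6 therefore assigns to each rectangle a tile containing its ones.

Let $\mu(i,j)$ count, with multiplicity, the assigned tiles containing $(i,j)$. Over the ones of $X$, the function $\mu$ has average $1$ and vanishes at most $z$ times. So $\mu\neq1$ on at most $2z<\beta/200$ of them. Let $\rho,\gamma,\pi,\tau$ count how often each row, column, planted block and mirror block is assigned. For $i-j=x+\lambda y$ with $(x,y)\in A\times B$,
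$$\mu(i,j)=\big[\rho(i)+\pi(i-x)\big]+\big[\gamma(j)+\tau(j+x)\big]. \tag{3}$$

Fix $x\in A$, and let $y,y+1\in B$. Since $\lambda$ is coprime to $T$, the entries with $i-j\in\{x+\lambda y,\ x+\lambda(y+1)\}$ form a single cycle through all rows and columns. Lemma 4(2) supplies at least $\beta/200$ such cycles with no common entries. Hence $\mu=1$ along one of them.

Following this cycle in (3), we see that $\rho(i)+\pi(i-x)$ does not depend on $i$. Its sum over $i$ does not depend on $x$, so its value does not either. Comparing two consecutive elements of $A$ shows that $\pi$ is constant.

Some planted block is assigned, and there are only $T$ rectangles, so $\pi\equiv1$. Each rectangle thus lies in its own planted block and misses at most $z<m$ of its entries. A proper subrectangle misses at least $m$ entries. The rectangles are therefore exactly the planted blocks, which contradicts the definition of a rival.

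For the last claim, a column that gains a feature acquires at least $a/2$ false ones, by Lemma 5. A column that only loses features loses at least $a$ ones, because the planted blocks are disjoint. Finally, $a\ge\alpha/9$. ∎

### 4.3 Matrices of any shape

**Theorem 2.** *There is an absolute constant $c>0$ such that, whenever $1\le R<\min(N,M)$,*
$$c\min\{N,M,\sqrt{NM/R}\}\le D(N,M,R)\le\min\{N,M,\sqrt{NM/R}\}.$$
*If $R=\min(N,M)$, then $D(N,M,R)=1$.*

*Proof.* The upper bound is Corollary 1. Assume $N\le M$. By Lemma 2, it suffices to construct pairs with at most $N$ rows and at most $M$ columns.

The pair $(I_R,I_R)$ has distance $1$. If $R=N$, every $N\times M$ matrix has a factorization with $R$ features, so the distance cannot exceed $1$. This proves the last claim.

Now let $T=R+1\le N$. If $T<64k_0^2$, apply Lemma 3 to $(I_R,I_R)$ with $g=h=\lfloor N/R\rfloor$. The distance is at least $N/(4R)\ge N/(256k_0^2)$.

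Otherwise put
$$g=\lfloor N/T\rfloor,\qquad h=\lfloor M/T\rfloor,\qquad \beta=\max\Big\{k_0,\ \big\lfloor\tfrac18\sqrt{Tg/h}\big\rfloor\Big\}.$$
Then $k_0\le\beta\le\sqrt T/8$. Delete one feature of the cyclic factorization and apply Lemma 3. By Proposition 1 and $\alpha\ge T/(24\beta)$, the distance is at least
$$\min\Big\{\frac{h\beta}{800},\ \frac{gT}{432\,\beta}\Big\}.$$
Here $h\beta\ge\sqrt{Tgh}/16$ and $gT/\beta\ge\min\{gT/k_0,\ 8\sqrt{Tgh}\}$. Since $gT\ge N/2$ and $Tgh\ge NM/(8R)$, the result follows. ∎

A *binary* factorization uses ordinary arithmetic, which means that its rectangles are disjoint.

**Corollary 2.** *The inequalities of Theorem 2 also hold when factorizations and rivals are required to be binary.*

*Proof.* The constructions above, padded with copies of lines, have disjoint rectangles. Restricting the rivals cannot decrease their distance. Conversely, removing a line from a rectangle preserves disjointness. So distance $d\ge1$ forces $R$ disjoint rectangles with both sides at least $d$. ∎

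### 4.4 The sharp constant for square matrices

We now take the features to be the edges of a graph. Let $K=\lceil2\sqrt R\,\rceil$, and let $G$ be the complete bipartite graph with parts of sizes $\lfloor K/2\rfloor$ and $\lceil K/2\rceil$. It has $\lfloor K^2/4\rfloor\ge R$ edges.

A *star* is a possibly empty set of edges through one vertex. Write $V(S)$ for the set of endpoints of an edge set $S$. Stars have the following property:
$$S\text{ a star},\quad S'\subset E(G),\quad V(S')=V(S)\quad\Longrightarrow\quad S'=S. \tag{4}$$
Indeed, $G$ has no triangles, so $S'\subset S$, and each edge of $S$ is needed to cover its leaf.

By (4), a row that uses a star can be read off from just $K$ columns, one for each vertex. We will fill almost the whole matrix with copies of such lines. On their own they give a matrix of rank at most $K$, so we also need a small submatrix that fixes the features.

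**Lemma 7.** *There is a factorization of an $n_0\times n_0$ matrix, with $n_0=O(K^2)$ and feature set $E(G)$, such that every line uses a star, every feature has a pure row and a pure column, and the distance is at least $K/400$.*

*Proof.* Take the cyclic factorization with $\beta=\max(k_0,K)$ and $T=64\beta^2$. Keep only the features $x+\lambda y$ with $0\le x<\lfloor K/2\rfloor$ and $0\le y<\lceil K/2\rceil$. They are distinct by (2), and we identify them with the edges $xy$ of $G$.

Two features used by one row differ by an element of $A-A$, so by (2) they have the same $y$. Two features used by one column differ by an element of $\lambda(B-B)$, so they have the same $x$. Proposition 1 gives the distance, and Lemma 2 lets us append the pure lines. ∎

**Theorem 3.** *There is an absolute constant $C$ such that, for $2\le R<n$,*
$$D(n,n,R)\ge\frac{n}{\lceil2\sqrt R\,\rceil}-C\sqrt n .$$
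*Consequently $D(n,n,R)=(1+o(1))\,\dfrac{n}{2\sqrt R}$ when $R\to\infty$ and $R=o(n)$.*

*Proof.* Put $g=\lceil20\sqrt n/K\rceil$ and $q=\lfloor(n-gn_0)/K\rfloor$. Since $K\le3\sqrt n$, we have $gn_0=O(K\sqrt n)$. So $q\ge n/K-C\sqrt n$, and we may assume $q\ge1$.

Take $g$ copies of all rows and $g$ copies of all columns from Lemma 7. For every vertex of $G$, add $q$ *main rows* and $q$ *main columns* that use exactly the edges at that vertex. There are at most $n$ rows and $n$ columns, and at least $R$ features. By Lemma 2, it suffices to show that this pair has distance at least $q$.

Suppose that a rival has fewer than $q$ errors. The matrix contains $g^2$ disjoint copies of the matrix of Lemma 7, and $g^2K/400\ge n/K\ge q$. So some copy contains fewer than $K/400$ errors. After a permutation of the features, the rival leaves all lines of this copy unchanged. These include a pure row and a pure column for every feature.

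Call a main line *spoiled* if the rival gives it a feature that it did not use before. A spoiled line contains an error, where it meets the unchanged pure line of that feature.

We claim that unspoiled main lines are unchanged. Suppose that an unspoiled main row at $x$ has lost the edge $xy$. In the rival, it shares no feature with any unspoiled main column at $y$, although the corresponding entries of $X$ are ones. Hence each of the $q$ main columns at $y$, spoiled or not, contains an error. This is a contradiction, and the same argument applies to columns.

Finally, suppose that the rival changes the feature set of any row from $S$ to $S'$. Since $S$ is a star, (4) gives a vertex $y$ in exactly one of $V(S)$ and $V(S')$. Every unchanged main column at $y$ has an error in this row, and every other main column at $y$ is spoiled. Again there are at least $q$ errors. So no row is changed, and by symmetry no column is changed, which is impossible for a rival.

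The asymptotic formula follows from Theorem 1. ∎

Theorem 2 gives the order of $D$ in all cases. Its leading constant remains open when $R$ is proportional to $n$, and for general rectangular shapes.

### 4.5 Distance and uniqueness

The distance reconciles the two observations of [2] recalled in the introduction. Robustness of the factors forces exact uniqueness to be fragile.

**Proposition 2.** *Suppose that $d(W,H)\ge2$ and $X$ has no zero row. Then every matrix $Y$ obtained from $X$ by one flip has Boolean rank $R+1$, and its rank factorization is not unique.*

*Proof.* A factorization of $Y$ with $R$ features would be a rival with one error, so the rank exceeds $R$. Let $(i,j)$ be the flipped entry. Remove $i$ from every $W_r$, and cover row $i$ of $Y$ by a new rectangle with one row. Alternatively, do the same with column $j$. Both give factorizations of $Y$ with $R+1$ features. Every $W_r$ has at least two elements, so row $i$ lies in a rectangle with several rows in the second factorization but not in the first. ∎

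The uniqueness criteria of [2, 9] concern whether $d(W,H)\ge1$, and those of [6] concern identifiability from the exact distribution of the observations. They do not bound the number of arbitrary errors that can be tolerated.

The matrices of Theorem 3 contain an identity submatrix of order $R$, so the free rank condition of [2] costs nothing asymptotically when $1\ll R\ll n$. Near full rank it is restrictive. If $X$ contains an $R\times R$ permutation submatrix, each of its $R$ rectangles meets exactly one row of that submatrix. Then $d(W,H)\le|W_r|\le n-R+1$. At $R=n-1$ this allows distance at most $2$, while the cyclic construction reaches order $\sqrt n$.

## 5 Appendix

### 5.1 Proof of Lemma 4

We use McDiarmid's inequality [8]. If a function of $k$ independent variables changes by at most $t$ when one variable changes, then it exceeds its mean by $u>0$ or more with probability at most $\exp(-2u^2/(kt^2))$.

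*Proof.* Include each element of $\{0,\dots,k-1\}$ in $A$ independently with probability $1/8$. The size of $A$ is binomial with mean $k/8$. The number of pairs $\{2y,2y+1\}$ in $A$ is binomial with mean $\lfloor k/2\rfloor/64$. So properties (1) and (2) hold with probability tending to one. For (3), we may assume $|P|\le|Q|$. Translating $P$ and $Q$ in opposite directions, we may also assume $\min P=0$. Both sets then lie in $\{0,\dots,k-1\}$.

First let $t=|P|$ satisfy $2\le t\le k^{1/8}$. The number $Z_P$ of translates of $P$ inside $A$ has mean at most $8^{-t}k$. It changes by at most $t$ when one element of $A$ is added or removed. So $Z_P>8^{-t}k+k^{3/4}$ with probability at most $\exp(-2k^{1/4})$. There are at most $k^{k^{1/8}}$ such sets $P$. Hence, with probability tending to one, all such pairs with $P+Q\subset A$ satisfy
$$|P||Q|\le tZ_P\le k/32+k^{7/8}\le k/18\le|A|/2 .$$

Now let $|P|>k^{1/8}$, and put $L=\lceil\log_2k\rceil$. For large $k$ we have $|P|,|Q|\ge L^3$. Choose any $P'\subset P$ of size $L$. Then choose $Q'\subset Q$ of size $L$ greedily so that the $L^2$ sums in $P'+Q'$ are distinct. This is possible because each chosen element excludes at most $L^2$ elements of $Q$. The probability that $A$ contains any sumset of this form is at most $k^{2L}8^{-L^2}\le2^{-L^2}$, which tends to zero. ∎
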